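# How Much History Does a Certificate Need? Truncation in Place of Feasible Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit may hold a memory forever while its disagreement with the full model fades. Suppose the memory takes finitely many values and the boundedly forced affine error dynamics contract along legal blocks of a fixed length. A recent theorem then brackets the all-time worst-case disagreement by nested computable bounds with replayable witnesses. We give a simpler proof. The original argument places a reachable error, or seed, at every memory state and compares each execution with a second one started from a seed. We discard everything before the last $m$ steps and put a symmetric error bar around a single finite maximum. One identity gives both this error bar and a bound on the state, with a radius never larger than the original one. The truncation is classical. Our contribution is to show that it suffices for the whole theorem, including the witnesses.

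## 1 Introduction

An all-time certificate settles infinitely many executions by a finite calculation. Its upper bound must cover every history, and its lower bound must be backed by a history that can actually be run.

Anonymous (2026, Theorem 3), called *the source* below, obtains both for a circuit with finite retained memory and contracting affine error. The proof first bounds the error at block boundaries and then at each phase inside a block. It next chooses a reachable error at every memory state, compares arbitrary executions with executions restarted from these seeds, and optimizes a lower and an upper expression separately.

Elsewhere, stable systems are routinely approximated by running a recent window from the zero state (Boyd & Chua, 1985; Miller & Hardt, 2019). This looks unsuitable for lower bounds, because with fixed offsets the zero state may be unreachable. We therefore ask: *must the quantity that we maximize come from a feasible execution?*

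It need not. Only the window has to be legal, since every history ending in that window has nearly the truncated output. Three consequences follow under the source's hypotheses. **First**, one maximum and one error bar give both bounds and the witness. **Second**, the same truncation bounds the state by a two-case induction, with a radius that is never larger and sometimes strictly smaller. **Third**, finiteness of the memory is needed only to evaluate the maximum. The argument therefore also covers affine memories whose exact reachable sets are known polytopes.

## 2 What must be proved?

All vector norms are infinity norms, and matrix norms are induced. A protocol is a finite directed graph with token-labeled edges and a start vertex $q_0$. Along a protocol path with vertices $q_t$ and tokens $a_t$, the comparison between model and circuit is the cascade

$$
r_{t+1}=\varphi_{a_t}(r_t),\qquad e_{t+1}=N_{a_t}e_t+g_t,\qquad g_t=G_{a_t}r_t+c_{a_t}+D_{a_t}u_t. \tag{1}
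$$

Here $r_t$ is the retained memory, $e_t$ is the error, and the output difference is $Je_t$. The initial memory $r_0$ is fixed. The initial error $e_0$ is an affine function of $\xi\in[-1,1]^s$, and the inputs $u_t\in[-1,1]^b$ are free.

A *history* of length $t\ge0$ consists of a $t$-edge path from $q_0$, a value of $\xi$, and $t$ inputs. These are exactly the data needed to replay the model and the circuit. The history's *discrepancy* is $\|Je_t\|$, and the all-time risk $\mathcal R_\infty$ is the supremum of all discrepancies.

Let $\beta_j$ be the largest norm of a product $N_{a_{j-1}}\cdots N_{a_0}$ along a $j$-edge protocol path from any reachable vertex. Set $\beta_0=1$, and set $\beta_j=0$ if no such path exists. Write $\sigma_m=\sum_{j<m}\beta_j$. The source's hypotheses are:

- **(F)** Only finitely many pairs $(q_t,r_t)$ are reachable, and their transitions are known exactly.
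- **(C)** For some $p\ge1$, $\lambda=\beta_p<1$. In every history, $\|g_t\|\le f$ and $\|e_0\|\le b_0$.

The *memory graph* has the reachable pairs as vertices. Each protocol edge $q\xrightarrow{a}q'$ and each reachable $(q,r)$ give an edge $(q,r)\to(q',\varphi_a(r))$. This edge carries the update $e\mapsto N_ae+G_ar+c_a+D_au$.

The target is a nested sequence of computable intervals containing $\mathcal R_\infty$. The interval at depth $m$ must have width at most $2R\|J\|\beta_m$, where

$$
R=\max_{0\le j<p}(\beta_jB+f\sigma_j),\qquad B=\max\Big\{b_0,\frac{f\sigma_p}{1-\lambda}\Big\}. \tag{2}
$$

Each lower endpoint needs a witnessing history, and every tolerance other than $\mathcal R_\infty$ must eventually be decided. Computable means obtainable by finitely many arithmetic operations and comparisons, and hence exactly for rational data.

**Relation to truncation and invariant sets.** Table 1 lists the closest arguments. The source's is the only earlier proof of the full statement that we know. None of these results is used in our proof.

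Table 1: Earlier arguments and their relation to the present one.

| Work | Setting | Relation |
|---|---|---|
| Miller & Hardt (2019), Lemma 1 | One-step contractive recurrences | Uses the same zero-state truncation to approximate individual trajectories. |
| Athanasopoulos et al. (2017), Theorem 1 | Stable switching on a strongly connected graph; disturbance sets with the origin in their interiors | Zero-start reachable sets are inner approximations there. With fixed offsets they need not be. |
| Anonymous (2026), Theorem 3 | (F) and (C) | Supplies the statement and the memory graph. It uses zero-centered values for upper bounds (Appendices A.4–A.5) and seeds for lower bounds. |

## 3 Keep the window; drop the seed

Fix $m\ge0$. For a history of length $t\ge m$, let $e_t^{[m]}$ be the result of applying its last $m$ error updates to the zero vector. The forcing terms $g_{t-m},\dots,g_{t-1}$ keep their true values, so the memory is not truncated. For $t<m$, put $e_t^{[m]}=e_t$. Define

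$$
M_m=\sup_{\text{histories}}\big\|Je_t^{[m]}\big\|,\qquad
\rho=\max\Big\{\frac{f\sigma_p}{1-\lambda},\ \max_{0\le j<p}(\beta_jb_0+f\sigma_j)\Big\},\qquad
\delta_m=\rho\|J\|\beta_m. \tag{3}
$$

Note that $\rho\le R$, because $b_0\le B$ and the $j=0$ term in (2) is $B$.

**Theorem 1 (All-time certificate by truncation).** *Assume (F) and (C). The error system on the memory graph is equivalent to (1), and the following hold.*

*(a) Every reachable error satisfies $\|e_t\|\le\rho$.*

*(b) For every $m\ge0$,*

$$
|\mathcal R_\infty-M_m|\le\delta_m. \tag{4}
$$

*The number $M_m$ is computable from the $m$-edge paths of the memory graph and the histories shorter than $m$.*

*(c) The bounds*

$$
\underline r_m=\max_{k\le m}(M_k-\delta_k),\qquad \overline r_m=\min_{k\le m}(M_k+\delta_k)
$$

*form nested intervals containing $\mathcal R_\infty$, with*

$$
\overline r_m-\underline r_m\le2\rho\|J\|\beta_m\le2R\|J\|\beta_m.
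$$

*For each $m$ one can compute a history with discrepancy at least $\underline r_m$.*

*(d) If $\varepsilon>\mathcal R_\infty$, then eventually $\overline r_m<\varepsilon$. If $\varepsilon<\mathcal R_\infty$, then eventually $\underline r_m>\varepsilon$.*

The complete proof is in Appendix A.1.

**Why it works.** Truncation changes the output of each history by at most $\delta_m$. It therefore changes the supremum by at most $\delta_m$, in either direction. A history that maximizes the truncated output is then automatically a witness. The source's factor $2$ arises as the distance between two errors in a ball. Here it is the width of a symmetric interval.

**Recovering the seeded form.** The source's statement also allows one feasible error seed at each vertex. Theorem 1 needs none to compute its bounds, but it covers any choice of them. Fix one history reaching each vertex. Let $\ell_m$ be the largest discrepancy among their $m$-step extensions and the histories shorter than $m$. The witness in Appendix A.1 can be taken from this family, so

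$$
M_m-\delta_m\le\ell_m\le\mathcal R_\infty\le M_m+\delta_m.
$$

Hence $\ell_m$ may replace $M_m-\delta_m$ in part (c) with the same guarantee.

**An infeasible truncation.** Take a single repeated token, $e_{t+1}=(3-e_t)/2$, $e_0=1$, and $J=1$. The error is constantly $1$, so $\mathcal R_\infty=1$, whereas $M_1=3/2$. Thus $M_m$ alone is not a lower bound.

With $p=1$, $f=3/2$ and $b_0=1$, we get $\delta_m=3\cdot2^{-m}$. Since $M_m\ge1$ for $m\ge1$, we have $\underline r_m\le1<\overline r_m$ at every depth. The tolerance $\varepsilon=\mathcal R_\infty$ can therefore remain undecided, as the source also allows.

**The source's latch.** In the source's example, $r\in\{0,\pm1\}$ and $e^+=\alpha_ae+\kappa r$ with $\kappa>0$. WRITE tokens set $r$ to $\pm1$, while HOLD and RELAX preserve it. HOLD has $\alpha_a=9/8$ and cannot occur twice in a row. All other tokens have $\alpha_a=1/4$. Starting from $e_0=0$, we have $J=1$, $f=\kappa$, $\beta_1=9/8$ and $\beta_2=9/32$, so

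$$
\rho=\tfrac{68}{23}\kappa,\qquad R=\tfrac{199}{46}\kappa.
$$

At $r=1$, RELAX followed by HOLD maps $e$ to $\frac9{32}e+\frac{17}8\kappa$. The iterates converge to $\rho$, so the depth-zero bound $\overline r_0=\rho$ is the exact risk. For $\kappa=1/32$ it equals $17/184$ and certifies tolerance $0.1$. The source reports a 113-node search for that tolerance and derives the exact risk from a separate invariant.

## 4 Beyond finite memory

The source's proof stores one seed for each reachable memory value. Without seeds, it is enough to be able to maximize over those values.

**Proposition 2 (Known memory range).** *In (1), let $r_{t+1}$ be an affine function of $(r_t,u_t)$ for each token, and assume (C). In place of (F), suppose that at each reachable protocol vertex $q$ the set of reachable memories is exactly a bounded polytope $Z_q$. Suppose its corners are given, each with a history reaching it. Then parts (a)–(d) of Theorem 1 hold, with $M_m$ computed from protocol paths and these corners.*

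For example, if WRITE stores its input $u_t\in[-1,1]$ in the latch above, the memory takes a continuum of values and each $Z_q$ is $[-1,1]$.

## 5 Discussion and limitations

The source's proof is already elementary, so the gain is modest. Three ingredients disappear: the analysis by block boundaries and phases, the comparison with a seeded execution, and the separate optimization of two endpoints. We keep the memory graph, the maximization of an affine function over a box, and the intersection of successive intervals.

The guaranteed width is never worse, but the source's suffix-dependent endpoints can be tighter on a particular instance. The number of paths can still grow exponentially with $m$, and we do not analyze adaptive search. Proposition 2 requires exact reachable sets, since an outer approximation can contain memories that no history produces.

## AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

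## A Proofs

### A.1 One truncation, used twice

*Proof of Theorem 1.* A protocol path from $q_0$ determines its memory values. It therefore lifts to exactly one memory-graph path from $(q_0,r_0)$, with the same error updates. This is the equivalence.

For $t\ge m$, unrolling the last $m$ updates gives

$$
e_t=\underbrace{\sum_{j<m}N_{a_{t-1}}\cdots N_{a_{t-j}}\,g_{t-j-1}}_{e_t^{[m]},\ \text{of norm}\ \le\ f\sigma_m}
\;+\;\underbrace{N_{a_{t-1}}\cdots N_{a_{t-m}}\,e_{t-m}}_{\text{of norm}\ \le\ \beta_m\|e_{t-m}\|}, \tag{5}
$$

where an empty product is the identity.

(a) If $t<p$, then (5) with $m=t$ gives $\|e_t\|\le f\sigma_t+\beta_tb_0\le\rho$. If $t\ge p$, then (5) with $m=p$ and induction on $t$ give $\|e_t\|\le f\sigma_p+\lambda\rho\le\rho$.

(b) By (5) and (a), every history satisfies

$$
\big\|Je_t-Je_t^{[m]}\big\|\le\delta_m, \tag{6}
$$

the left side being zero when $t<m$. Taking suprema gives (4).

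Every $m$-edge path of the memory graph, with any inputs, is the end of a history: prepend any history reaching its first vertex. So $M_m$ is a maximum over finitely many paths, namely the $m$-edge paths and the shorter paths from the start. On each, $Je_t^{[m]}=v+Tz$ is affine in a vector $z$ of free variables in $[-1,1]$. Its largest norm is $\max_i(|v_i|+\sum_j|T_{ij}|)$, attained by matching signs in a maximizing row. This computes $M_m$ and a history attaining it.

(c) The interval $[\underline r_m,\overline r_m]$ is the intersection of the intervals (4) at depths $0,\dots,m$. This gives containment, nesting and width at most $2\delta_m$. Choose $k\le m$ with $\underline r_m=M_k-\delta_k$. By (6), a history attaining $M_k$ has discrepancy at least $\underline r_m$.

(d) Cutting a path into blocks of length $p$ gives $\beta_{kp}\le\lambda^k$. The nested intervals therefore shrink to $\mathcal R_\infty$ and eventually exclude any other number. ∎

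### A.2 Polytopic memory

*Proof of Proposition 2.* Hypothesis (F) entered parts (a)–(d) only in computing $M_m$ and a history attaining it. For histories shorter than $m$, the output is still affine in $\xi$ and the inputs, so that calculation is unchanged.

Fix an $m$-edge protocol path from a reachable vertex $q$. The truncated output is affine in the memory at $q$ and the $m$ subsequent inputs. Later inputs are free, so these variables range over exactly $Z_q\times[-1,1]^{bm}$. The norm of an affine function is convex and attains its maximum at a corner of this product. Prepending the given history for the memory corner produces a history attaining that maximum. ∎

## B Related work

**Finite windows.** Approximating a fading-memory system by its recent past is a classical idea (Boyd & Chua, 1985). Balakrishnan & Boyd (1992) compute peak gains of time-invariant systems from a finite sum and two-sided tail bounds. Le Corronc et al. (2013) and Zamani et al. (2015) use finite mode sequences as symbolic states for incrementally stable switched systems. Miller & Hardt (2019) analyze the zero-state truncation of contractive recurrent networks, and the same estimate appears in Qureshi (2026). Estimate (6) is this standard bound, applied to the error while the memory is kept exact.

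**All-time bounds.** Scaling a finite reachable sum by a geometric factor, as in the first term of $\rho$, is the principle behind the invariant approximations of Raković et al. (2005) and Athanasopoulos et al. (2017). Our radius differs from the source's because the incomplete block is placed at the start of the history, where it acts on $e_0$, instead of at the end. Xie & Alanwar (2026) give interval certificates over unbounded contexts for stacks of nonnegative diagonal recurrences. Those certificates are outer enclosures for a different class of models.
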